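# How Much of Each Rule Can a Common Ground Keep? Tight Size–Share Trade-offs for Horn Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous system with several stakeholders needs a rule base that never gives contradictory advice, respects everyone's rules, and is short. We study how far these demands can be met when Horn rules are merged by adding conditions to their antecedents. Features are binary and fully observed, and input antecedents have at most $k$ atoms, for a fixed $k\ge2$. The *share* of a rule is the probability that the merged expression reaches its conclusion, under a given distribution on situations where the rule is uncontested according to *lex specialis*.

For $n$ individually consistent stakeholders with at most $M$ definite Horn rules each, a randomised polynomial time algorithm uses samples to give every rule a share of at least $1/n-\varepsilon$. For fixed $n$, no expression with $2^{o(M)}$ rules does asymptotically better in the worst case. For rules without chaining, we determine the whole asymptotic worst-case trade-off in two settings: mutually exclusive actions, and coherent inputs. For example, with two actions and $M$ rules for each, the best share guaranteed by $k^{\beta M/(t+1)}$ rules and a fixed number $t$ of auxiliary atoms is $1/(2-\beta)+o(1)$, where $0<\beta\le1$.

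## 1 Introduction

A robot working among people receives rules of conduct from many sources, and these rules disagree. One remedy is to write the exceptions into the rules. Hare (1952) described moral learning in this way. Horty (1994), drawing on Touretzky (1984), objected that the resulting rules become unwieldy.

Ozaki, Rehman, Turk and Slavkovik (2022) made the remedy precise for Horn rules. They define a *common ground* as a coherent set of weakened rules that keeps some part of every input rule. They propose a polynomial time algorithm for inputs that are acyclic, non-redundant and not in conflict, and they read it as evidence against the objection. However, their coherence is tested only at the antecedents of rules, and their postulates do not measure how much of a rule survives. A variant of their police robot shows why both points matter.

**Example 1.** A robot has seen a minor offence. It can call the police or issue a warning, but not both. One stakeholder supplies the default $\top\to\mathsf{call}$. Another supplies two exceptions:
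$$(\mathsf{child}\wedge\mathsf{supervised})\to\mathsf{warn},\qquad(\mathsf{firstOffence}\wedge\mathsf{apology})\to\mathsf{warn}.$$
Replace the default by $\overline{\mathsf{child}}\to\mathsf{call}$ and $\overline{\mathsf{supervised}}\to\mathsf{call}$. The result is coherent, since no antecedent contains another. Yet an adult first offender who apologises triggers both actions.

Excluding both exceptions takes four versions of the default, and excluding $M$ such exceptions takes $2^M$. A cheap alternative is to let an unrelated condition act as a coin that decides which stakeholder is obeyed. Each rule is then followed half of the time. ◁

One would hope for something much better than the coin at a moderate cost, especially when the stakeholders rarely disagree. We prove that in the worst case there is nothing of the kind, and we compute the cost of each improvement. Throughout, features are binary and fully observed, and contradictions must be avoided in every situation. Our contributions, all in Section 3, are

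- a randomised polynomial time algorithm that keeps a $1/n-\varepsilon$ share of every rule's uncontested cases, for any $n$ individually consistent stakeholders, with cycles and redundancy allowed;
- a proof that no common ground of subexponential size has an asymptotically better guarantee, for fixed $n$ and bounded antecedents;
- the asymptotically exact guarantee at every exponential size for bounded rules without chaining, when either the actions are mutually exclusive or the input is coherent; and
- for rules without chaining, bounds on the cost of allowing only relevant conditions and on the savings from auxiliary atoms.

Section 2 gives the definitions, Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Rules, Robustness, and Common Ground

### 2.1 Rules

**Syntax.** Atoms are of two kinds. *Observations* come in pairs $p_1,\overline{p_1},\dots,p_d,\overline{p_d}$, and each member of a pair is the *excludent* of the other. *Conclusions* are the atoms that the stakeholders' rules derive. The background knowledge says which pairs of distinct conclusions exclude each other.

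A *rule* $\phi$ is a definite Horn clause with antecedent $\mathsf{ant}(\phi)$, a set of atoms, and consequent $\mathsf{con}(\phi)$. A *weakening* of $\phi$ adds zero or more atoms to its antecedent. An *expression* is a finite set of rules, and its *size* is the number of rules. It is *flat* if its antecedents contain only observations. For a set $c$ of observations, $c\wedge\mathcal G$ is the result of adding $c$ to every antecedent in $\mathcal G$.

**Semantics.** A *situation* $x$ contains exactly one atom from each pair of observations. We write $\mathsf{cl}_{\mathcal G}(x)$ for the set of atoms entailed by $\mathcal G\cup x$, and say that $\mathcal G$ *derives* them in $x$. A flat rule *applies* in $x$ if its antecedent is contained in $x$.

**Scenario.** Stakeholders supply expressions $\mathcal F_1,\dots,\mathcal F_n$ whose consequents are conclusions. Their union $\mathcal U$ has $m$ rules, each with at most $k\ge2$ atoms in its antecedent. We keep only the pairs of observations mentioned in $\mathcal U$, so $d\le km$.

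### 2.2 Robustness and Exceptions

**Definition 2 (Robustness).** An expression is *robust* if there is no situation in which it derives two conclusions that exclude each other.

By monotonicity, a robust expression also avoids contradictions when some observations are missing. An individually consistent stakeholder is one whose expression is robust.

Two rules *oppose* each other if their consequents exclude each other. A rule $\psi$ is an *exception* to $\phi$ if they oppose each other and $\mathsf{ant}(\phi)\subsetneq\mathsf{ant}(\psi)$. Following *lex specialis*, $\psi$ *challenges* $\phi$ if it opposes $\phi$ and $\phi$ is not an exception to $\psi$. Of two opposing rules, at least one challenges the other.

A flat expression is *coherent* in the sense of Ozaki et al. (2022) if no rule follows from the others and no two opposing rules have nested or equal antecedents. In a coherent flat expression, opposing rules therefore challenge each other.

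**Definition 3 (In force).** Let $\mathcal A(x)$ be the set of rules $\phi\in\mathcal U$ such that $\mathsf{cl}_{\mathcal U}(x)$ contains $\mathsf{ant}(\phi)$ and does not contain the antecedent of any challenger of $\phi$ in $\mathcal U$. A rule $\phi$ is *in force* in $x$ if, for some $i$,
$$\phi\in\mathcal F_i\cap\mathcal A(x)\quad\text{and}\quad\mathsf{ant}(\phi)\subseteq\mathsf{cl}_{\mathcal F_i\cap\mathcal A(x)}(x).$$

In words, some stakeholder reaches and uses $\phi$ through her own unchallenged rules. For flat inputs, $\phi$ is in force exactly when it applies and none of its challengers does.

### 2.3 Common Ground

Each rule $\phi$ comes with a probability distribution $\mu_\phi$ on the situations in which it is in force. We call these distributions the *cases*. They may record how often situations occur, or how much a stakeholder cares about them. A rule that is never in force has no cases, and statements about shares ignore it. The *share* of $\phi$ in $\mathcal G$ is
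$$\mathsf{sh}_{\mathcal G}(\phi)=\Pr_{x\sim\mu_\phi}\big[\mathsf{con}(\phi)\in\mathsf{cl}_{\mathcal G}(x)\big].$$
We allow $\mathcal G$ to use *auxiliary atoms*, which are new atoms that exclude nothing.

**Definition 4 ($\rho$-common ground).** An expression $\mathcal G$ is a *$\rho$-common ground* if

- **(R1)** $\mathcal G$ is robust;
- **(R2)** every rule of $\mathcal G$ is a weakening of a rule of $\mathcal U$ or has an auxiliary atom as its consequent; and
- **(R3)** every rule of $\mathcal U$ has share at least $\rho$.

It is *admissible* if it satisfies (R1) and (R2).

We compare these requirements with the postulates (P1)–(P6) of Ozaki et al. (2022).

**(R1)** replaces coherence, (P1), by the absence of contradictions in all situations. We must then drop (P2), which preserves any coherent union, because a coherent union need not be robust.

**(R2)** plays the role of (P4): every recommendation can be traced to a stakeholder.

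**(R3)** is a quantitative counterpart of (P5), which asks that part of each rule survive. It concerns only situations in which nobody successfully objects to the rule. For flat rules that have cases, (R1) and a positive share also give (P3), which says that the antecedent does not entail an opposing conclusion.

The purpose of (P6) is to keep unrelated conditions out. We do not impose it, and Theorem 11 measures the cost of a relevance requirement of this kind.

## 3 Finding Short Common Grounds

Say that two flat rules *collide* if they oppose each other and both apply in some situation. The direct way to keep two colliding rules is to make one of them exclude the other. The next notion limits how much of this work falls on any one rule.

**Definition 5 (Separable set).** Let $\mathcal U$ be flat. A set $W\subseteq\mathcal U$ is *$L$-separable* if each $\phi\in W$ can be given a set $N(\phi)$ of at most $L$ of its challengers so that, whenever $\phi,\psi\in W$ collide, $\psi\in N(\phi)$ or $\phi\in N(\psi)$.

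We begin with the negative result. A *block expression* is a flat expression whose antecedents are pairwise disjoint sets of $k$ unbarred observations. It may also contain one *default*, a rule with empty antecedent that opposes all the others.

**Theorem 6.** Every block expression has cases with the following property. Let $\mathcal G$ be admissible, with at most $s$ rules and $t$ auxiliary atoms, and let $\ell\ge0$ be an integer. Then there is a random $(t+1)\ell$-separable set $W$ such that, for all $\phi\in\mathcal U$,
$$\mathsf{sh}_{\mathcal G}(\phi)\le\Pr[\phi\in W]+s\,k^{-\ell-1}.$$

On these inputs, a short expression does essentially no better than a lottery over separable sets. Conversely, on every input, a single deterministic expression can imitate a lottery.

A *cell* is a set containing one atom from each of the first $j$ pairs of observations, for some $0\le j\le d$. We call $j$ its *length*. Algorithm 1 decides some sampled situations individually, divides the others into cells, and draws lots once per cell.

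> **Algorithm 1: Building a robust common ground**
>
> **Input:** $\mathcal F_1,\dots,\mathcal F_n$, samples from the cases, $\varepsilon\in(0,\frac12]$, and a distribution $\mathcal D$ on admissible expressions.
>
> 1. Set $\delta:=2\varepsilon^2/\ln(4m)$ and $T:=\lceil\delta^{-1}\ln(4m/\delta)\rceil$.
> 2. Draw $T$ situations independently from each $\mu_\phi$. Let $X$ be the set of all of them.
> 3. Set $C:=\{\emptyset\}$. While some $c\in C$ of length $j<d$ is a subset of a member of $X$, replace it by $c\cup\{p_{j+1}\}$ and $c\cup\{\overline{p_{j+1}}\}$.
> 4. For $c\in X$, set $\mathcal G_c:=\mathcal A(c)$. For $c\in C\setminus X$, draw $\mathcal G_c$ independently from $\mathcal D$.
> 5. Return $\bigcup_{c\in C}c\wedge\mathcal G_c$.

Put $\Lambda=dmT+1=O\big(km^2\varepsilon^{-2}\log^2(m/\varepsilon)\big)$.

**Lemma 7.** Suppose that expressions drawn from $\mathcal D$ have at most $s_0$ rules and use a common set of $t$ auxiliary atoms. Suppose also that, whenever $\phi$ is in force in $x$, a draw from $\mathcal D$ derives $\mathsf{con}(\phi)$ in $x$ with probability at least $\pi_\phi$. Then Algorithm 1 always returns an admissible expression with at most $\Lambda\max\{m,s_0\}$ rules and $t$ auxiliary atoms. With probability at least $1/2$, every $\phi$ has share at least $\pi_\phi-\varepsilon$.

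**Theorem 8.** The following hold for all cases and all $\varepsilon\in(0,\frac12]$, without auxiliary atoms.

1. If each $\mathcal F_i$ is robust, there is a $(1/n-\varepsilon)$-common ground with at most $\Lambda m$ rules. Given samples from the cases, one is found with probability at least $1/2$ in time polynomial in the input size and $1/\varepsilon$.
2. If $\mathcal U$ is flat and $W$ is a random $L$-separable set, some admissible expression with at most $\Lambda mk^L$ rules gives every $\phi$ a share of at least $\Pr[\phi\in W]-\varepsilon$.

For coherent flat inputs, separability depends only on the graph of collisions. Every graph is the collision graph of a block expression without a default. Theorems 6 and 8, with $t=0$ and $\ell=\lfloor\log_k(s/\varepsilon)\rfloor$, show that this expression is the hardest coherent flat input with that graph. Shares attainable on it with $s$ rules are attainable on all the others, up to $2\varepsilon$, with $\Lambda ms/\varepsilon$ rules.

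We now state the main theorem. The *guarantee* of a class of inputs, at size $s$ with $t$ auxiliary atoms, is the supremum of all $\rho$ such that every input in the class, with any cases, has a $\rho$-common ground within these limits. For $\beta\ge0$, define
$$\sigma(\beta)=\frac{j(j+1)}{2(j-\beta)},\qquad\text{where }j=\lfloor2\beta\rfloor+1.$$
This function is continuous and increasing, and it equals $1+2\beta$ whenever $2\beta$ is an integer.

**Theorem 9.** Fix $k,n,q\ge2$ and let $M\to\infty$.

**(a) Arbitrary rules.** Consider $n$ robust stakeholders with at most $M$ rules each. If $s\ge M^4$ and $(t+1)\log s=o(M)$, the guarantee is
$$\frac1n+o(1).$$

**(b) Mutually exclusive actions.** Consider flat inputs, from any number of stakeholders, with $q$ pairwise exclusive conclusions and at most $M$ rules per conclusion. Fix $0<\beta\le q-1$. The guarantee at size $k^{\beta M}$ without auxiliary atoms is
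$$\frac{\tau}{1+\tau-\gamma}+o(1),\qquad\text{where }\gamma=\frac{\beta}{q-1},\quad\tau=\min\Big\{1,\frac{\sigma(\beta)}{q-1}\Big\}.$$
For $q=2$ and any fixed $t\ge0$, the guarantee at size $k^{\beta M/(t+1)}$ with $t$ auxiliary atoms is
$$\frac1{2-\beta}+o(1).$$

**(c) Coherent inputs.** Consider $n$ robust stakeholders with at most $M$ rules each, whose union is flat and coherent. Fix $\beta>0$. The guarantee at size $k^{\beta M}$ without auxiliary atoms is
$$\min\{1,\sigma(\beta)/n\}+o(1).$$

In each part, the negative bound already holds for inputs that are acyclic, non-redundant and not in conflict in the sense of Ozaki et al. (2022).

**Example 10.** The table gives limiting guarantees at size $k^{\beta M}$ without auxiliary atoms.

| | $\beta\to0$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ |
|---|---|---|---|---|
| Two actions | 1/2 | 4/7 | 2/3 | 1 |
| Three actions | 1/3 | 16/37 | 4/7 | 2/3 |
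| Two stakeholders, coherent input | 1/2 | 2/3 | 1 | 1 |
| Three stakeholders, coherent input | 1/3 | 4/9 | 2/3 | 1 |

For a default with $M$ exceptions, the optimal lottery is simple. With probability $1/(2-\beta)$, keep the default together with $\beta M$ random exceptions, and write these into it. Otherwise keep only the exceptions. ◁

The conditions added by Algorithm 1 may have nothing to do with the rule they restrict. This cannot be avoided. For flat $\mathcal U$, call $\mathcal G$ *relevant* if each of its rules arises from some $\phi\in\mathcal U$ by adding only excludents of atoms in the antecedents of challengers of $\phi$. Let $L(\mathcal U)$ be the least $L$ for which $\mathcal U$ itself is $L$-separable.

**Theorem 11.** Every flat input has a relevant $1$-common ground with at most $mk^{L(\mathcal U)}$ rules. For a block expression with the cases of Theorem 6, every relevant $\rho$-common ground has at least $\rho k^{L(\mathcal U)}$ rules.

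A block expression consisting of a default and $M$ exceptions has $L(\mathcal U)=M$. A relevant common ground of polynomial size then leaves some rule an exponentially small share.

The remaining way out is a larger vocabulary.

**Proposition 12.** For every integer $\ell\ge1$, a flat input with $q$ conclusions has a $1$-common ground with $t\le m/\ell+q(k+1)$ auxiliary atoms and at most $tk^\ell+m$ rules.

Fix $k$ and $q$, and consider flat inputs with $M$ rules for each of $q$ mutually exclusive actions. At polynomial size, $O(M/\log M)$ auxiliary atoms give share $1$. On the input used to prove Theorem 9(a), $o(M/\log M)$ auxiliary atoms give at most $1/q+o(1)$.

## 4 Related Work

The framework of weakened Horn rules, excludents and *lex specialis* is due to Ozaki et al. (2022). Ozaki, Rehman and Slavkovik (2024) develop it for the Moral Machine experiment (Awad et al., 2018). George and Ozaki (2025) define middle grounds for general logics and study preference statements. These works concern the existence and computation of sets that satisfy qualitative postulates. We know of no earlier trade-off between their size and the portion of each rule retained.

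Reiter and Criscuolo (1981) encode exceptions to interacting defaults, and Delgrande and Schaub (1997) compile specificity into nonmonotonic formalisms. The atoms in Proposition 12 are a grouped form of McCarthy's (1986) abnormality predicates. Cadoli et al. (2000) compare the succinctness of formalisms under exact translation. The exponential cost of excluding all exceptions in Example 1 is the familiar cost of converting CNF to DNF (see Miltersen et al., 2005). In our setting no target function is prescribed. The common ground may choose which cases to give up and how to settle every dispute, and the lower bounds cover all such choices.

Three ingredients of the proofs are borrowed. Terms certifying opposite answers must contradict each other, a standard observation in decision tree complexity (Blum and Impagliazzo, 1987; Ehrenfeucht and Haussler, 1989). Replacing a lottery by a partition goes back to Dvoretzky, Wald and Wolfowitz (1951), and Algorithm 1 adapts the random assignment of light pieces described by Alon and Graur (2020) for consensus splitting. Finally, the criterion for orienting a graph with bounded out-degree is due to Hakimi (1965).

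## 5 Discussion

Our results give the objection to Hare a quantitative form. Robust common grounds of polynomial size exist for all individually consistent stakeholders. In the worst case, however, they do no better than obeying a randomly chosen stakeholder. Any constant improvement needs superpolynomially many rules, or a number of auxiliary atoms within a logarithmic factor of the number of input rules. We do not recommend lotteries as moral policy. The results rather explain why a system with many rare exceptions needs new vocabulary, or a means of expressing priorities.

The lower bounds depend on robustness being required in every situation, including situations that never occur in the cases. Shares are measured under full observation, and contested situations give no rule a claim. We leave open the exact trade-off at exponential sizes for chained rules, for exceptions under arbitrary exclusion constraints, and for auxiliary atoms beyond the two-action setting.

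## Appendix: Proofs for Section 3

### Proof of Theorem 6

**The cases.** For each rule $\psi$ other than the default, choose $f(\psi)\in\mathsf{ant}(\psi)$ uniformly and independently. For $S\subseteq\mathcal U$, let $x_S(f)$ be the situation whose barred atoms are exactly the $\overline{f(\psi)}$ for non-default $\psi\notin S$. Write $x_\phi(f)$ for $x_{\{\phi\}}(f)$, and let $\mu_\phi$ be its distribution. Only $\phi$ and the default, if present, apply in $x_\phi(f)$. The default challenges no rule, so $\phi$ is in force.

**The random set.** A rule of $\mathcal G$ *blocks* $\psi\in\mathcal U$ if its antecedent contains $\overline p$ for some $p\in\mathsf{ant}(\psi)$. If a rule blocks at least $b$ members of $\mathcal U$, then
$$\Pr_f\big[\text{all observations in its antecedent lie in }x_\phi(f)\big]\le k^{-b}.\tag{1}$$
Indeed, the probability is zero if the rule blocks $\phi$. Otherwise each blocked $\psi$ prescribes the value of $f(\psi)$.

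Let $W(f)$ consist of the rules $\phi$ such that

- $\mathcal G$ derives $\mathsf{con}(\phi)$ in $x_\phi(f)$; and
- every rule of $\mathcal G$ whose observations lie in $x_\phi(f)$ blocks at most $\ell$ rules.

By (1), the second condition fails with probability at most $sk^{-\ell-1}$. This gives the required inequality.

**Separability.** Fix $f$ and $\phi\in W(f)$. By (R2), the only conclusions derivable in $x_\phi(f)$ are $\mathsf{con}(\phi)$ and the consequent of the default. If $\phi$ is not the default, (R1) rules out the latter. So forward chaining derives at most $t+1$ atoms beyond the observations. For each of them, record the rule that first derives it, and call the resulting set $D_\phi$. Let $N(\phi)$ be the set of challengers of $\phi$ blocked by some member of $D_\phi$. Then $|N(\phi)|\le(t+1)\ell$.

Let $\phi,\psi\in W(f)$ collide. The only observation lost in passing from $x_\phi(f)$ to $x_{\{\phi,\psi\}}(f)$ is $\overline{f(\psi)}$, and none is lost if $\psi$ is the default. So if no rule of $D_\phi$ blocks $\psi$, then $D_\phi$ still derives $\mathsf{con}(\phi)$ in $x_{\{\phi,\psi\}}(f)$. The same holds with $\phi$ and $\psi$ exchanged.

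By (R1), the two derivations cannot both survive. Say a rule of $D_\phi$ blocks $\psi$. Then $\mathsf{ant}(\psi)$ is non-empty and disjoint from $\mathsf{ant}(\phi)$, so $\psi$ challenges $\phi$. Hence $\psi\in N(\phi)$. ∎

### Proof of Lemma 7

**Admissibility and size.** Line 3 performs at most $d|X|$ splits, so $|C|\le\Lambda$. Each situation $x$ extends exactly one $c\in C$, and the output $\mathcal G$ satisfies $\mathsf{cl}_{\mathcal G}(x)=\mathsf{cl}_{\mathcal G_c}(x)$. If $c\notin X$, then $\mathcal G_c$ is robust. If $c\in X$, then $c=x$, and $\mathcal A(x)$ contains no opposing rules, because one would challenge the other. This proves (R1). Property (R2) and the size bound are immediate.

**Unsampled cells are light.** Write $\mu_\phi(c)$ for the probability of extending $c$, and call $c$ *heavy* for $\phi$ if $\mu_\phi(c)>\delta$. The heavy cells with no heavy proper extension describe disjoint events, so there are at most $1/\delta$ of them for each $\phi$. The probability that the sample misses one of these cells, for some $\phi$, is at most
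$$(m/\delta)(1-\delta)^T\le1/4.$$
Suppose none is missed. Then every heavy cell is a subset of a member of $X$. Hence $\mu_\phi(c)\le\delta$ for all $\phi$ and all $c\in C\setminus X$.

**Shares.** Fix such a sample. If $x\in X$ and $\phi$ is in force in $x$, then $\mathcal A(x)$ derives $\mathsf{con}(\phi)$ in $x$. Therefore
$$\mathsf{sh}_{\mathcal G}(\phi)=\mu_\phi(X)+\sum_{c\in C\setminus X}Y_c,$$
where $Y_c$ is the $\mu_\phi$-mass of the situations extending $c$ in which $\mathcal G_c$ derives $\mathsf{con}(\phi)$. The $Y_c$ are independent, lie in $[0,\mu_\phi(c)]$, and satisfy $\mathbb EY_c\ge\pi_\phi\mu_\phi(c)$. So the expected share is at least $\pi_\phi$.

By Hoeffding's (1963) inequality, a sum of independent variables with ranges $[0,b_c]$ falls more than $\varepsilon$ below its mean with probability at most $\exp(-2\varepsilon^2/\sum b_c^2)$. Here $\sum b_c^2\le\delta$, so this probability is at most $1/(4m)$. A union bound over the rules gives total failure probability at most $1/4+1/4$. ∎

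### Proof of Theorem 8

For part 1, let $\mathcal D$ choose one of $\mathcal F_1,\dots,\mathcal F_n$ uniformly. If $\phi$ is in force in $x$, at least one of them derives $\mathsf{con}(\phi)$ in $x$. Apply Lemma 7 with $\pi_\phi=1/n$. The sets $\mathcal A(x)$ are computed by forward chaining, so the algorithm runs in polynomial time.

For part 2, let $\phi$ be a flat rule and let $N\subseteq\mathcal U$. Write $\phi[N]$ for the set of all weakenings of $\phi$ obtained by adding, for each $\psi\in N$, the excludent of one atom of $\mathsf{ant}(\psi)$. Then $|\phi[N]|\le k^{|N|}$, and
$$\text{a rule of }\phi[N]\text{ applies in }x\iff\phi\text{ applies in }x\text{ and no rule of }N\text{ does}.\tag{2}$$
For an $L$-separable set $W$, put
$$\mathcal G_W=\bigcup_{\phi\in W}\phi[N(\phi)].$$
This expression has at most $mk^L$ rules. Suppose that rules from $\phi[N(\phi)]$ and $\psi[N(\psi)]$ apply together, with $\phi$ opposing $\psi$. Then $\phi$ and $\psi$ collide, so $\psi\in N(\phi)$ or $\phi\in N(\psi)$, contradicting (2). Thus $\mathcal G_W$ is admissible.

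Since $N(\phi)$ contains only challengers, (2) also shows that $\mathcal G_W$ derives $\mathsf{con}(\phi)$ whenever $\phi\in W$ is in force. Apply Lemma 7 to the distribution of $\mathcal G_W$. ∎

### A lemma on orientations

Let $V_1,\dots,V_r$ be disjoint sets of $M$ vertices each. Call a subset $W$ of their union *$L$-orientable* if every pair of its vertices from different parts can be assigned to one of its two members so that no vertex receives more than $L$ pairs.

**Lemma 13.** Let $r\ge1$ and $L\ge0$ be integers, and put $\beta=L/M$.

1. Every $L$-orientable set has at most $\min\{r,\sigma(\beta)\}M$ vertices.
2. Some random $L$-orientable set contains each vertex with probability at least $\min\{1,\sigma(\beta)/r\}-1/M$.

*Proof.* Let $j=\lfloor2\beta\rfloor+1$.

For part 1, put $w_i=|W\cap V_i|/M$, $S=\sum_iw_i$ and $E=\sum_{i<i'}w_iw_{i'}$. Counting pairs gives $E\le\beta S$. The function
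$$E-jS+\tfrac12j(j+1)$$
is affine in each $w_i$, so its minimum on $[0,1]^r$ is attained on $\{0,1\}^r$. There it equals $\frac12(S-j)(S-j-1)$, which is non-negative because $S$ is an integer. Hence $(j-\beta)S\le j(j+1)/2$, that is, $S\le\sigma(\beta)$. Clearly also $S\le r$.

For part 2, it suffices to divide each pair fractionally between its members so that every vertex has load at most $L$. Any family of pairs covering $v$ vertices then has at most $Lv$ members. Hall's theorem, with $L$ copies of each vertex, gives an integral assignment.

If $j\ge r$, take all vertices and divide each pair evenly. The load is $(r-1)M/2\le L$.

If $j<r$, put
$$\theta=\sigma(\beta)-j=\frac{j(2\beta-j+1)}{2(j-\beta)}\in[0,1).$$
Choose uniformly $j$ whole parts, one further part, and $\lfloor\theta M\rfloor$ vertices of that part. Divide the pairs between whole parts evenly. For every other pair, give $\beta/j$ to the vertex of the further part and the rest to its partner.

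A vertex of the further part has load $jM\cdot\beta/j=L$. A vertex of a whole part has load at most
$$\frac{(j-1)M}2+\theta M\Big(1-\frac\beta j\Big)=\beta M=L.$$
By symmetry, each vertex is chosen with probability $(jM+\lfloor\theta M\rfloor)/(rM)\ge\sigma(\beta)/r-1/M$. ∎

### Proof of Theorem 9

For the negative bounds, apply Theorem 6 with $\ell=\lfloor\log_k(sM)\rfloor$, and put $L=(t+1)\ell$. The error term is at most $1/M$. We have $L/M\to0$ in (a), and $L/M\to\beta$ in (b) and (c).

**Negative bounds in (a) and (c).** Take a block expression without a default and with pairwise exclusive conclusions $a_1,\dots,a_n$. Stakeholder $i$ owns $M$ rules, all with consequent $a_i$. Each stakeholder is robust, and the union is flat and coherent.

Rules of different stakeholders collide, so every $L$-separable set is $L$-orientable. By Lemma 13, the average share, and hence the least share, is at most
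$$\min\{1,\sigma(L/M)/n\}+1/M.$$
Continuity of $\sigma$ and $\sigma(0)=1$ give both bounds.

**Negative bound in (b).** Take a block expression with default $\top\to a_1$ and $M$ rules for each of $a_2,\dots,a_q$. Put
$$\gamma'=\min\Big\{1,\frac{L}{(q-1)M}\Big\},\qquad\tau'=\min\Big\{1,\frac{\sigma(L/M)}{q-1}\Big\}.$$
Since $\sigma(b)\ge b$ for all $b\ge0$, we have $\gamma'\le\tau'$.

The default collides with every other rule and challenges none. So an $L$-separable set containing it has at most a $\gamma'$ fraction of the other rules. By Lemma 13, an $L$-separable set without it has at most a $\tau'$ fraction of them.

Let $\rho$ be the least share minus $1/M$, and let $z$ be the probability that $W$ contains the default. Then $z\ge\rho$. Averaging over the other rules gives
$$\rho\le z\gamma'+(1-z)\tau'\le\tau'-\rho(\tau'-\gamma').$$
Thus $\rho\le\tau'/(1+\tau'-\gamma')$, which tends to the stated value. For $q=2$, that value is $1/(2-\beta)$.

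**The hard inputs lie in the stated class.** Both inputs are acyclic and non-redundant. The first is coherent and so not in conflict. In the second, every incoherent pair consists of the default and a rule $\psi$. For any $p\in\mathsf{ant}(\psi)$, the weakening $\overline p\to a_1$ is coherent with the non-default rules. This is the condition of Ozaki et al. (2022) for not being in conflict.

**Positive bound in (a).** Use Theorem 8(1) with $\varepsilon=M^{-1/4}$. The size is $O(M^{7/2}\log^2M)$, which is at most $M^4$ for large $M$.

In the remaining parts take $\varepsilon=1/M$, so that $\Lambda m=M^{O(1)}$. The integers $L$ and $\ell$ are chosen afresh.

**Positive bound in (c).** Assign each rule to one of its owners, and pad each of the $n$ parts to $M$ vertices with dummies. Two rules in one part do not collide, because their owner is robust. Opposing rules challenge each other, by coherence. So deleting the dummies from an $L$-orientable set leaves an $L$-separable set. Apply Lemma 13 and Theorem 8(2), choosing $L=\beta M-O(\log M)$ so that $\Lambda mk^L\le k^{\beta M}$.

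**Positive bound in (b): isolating the general rules.** Put $h=\lceil\sqrt M\rceil$, and call a rule *broad* if it has more than $h$ exceptions. Each rule is an exception to at most $q2^k$ rules, so there are at most $q^22^kM/h=O(\sqrt M)$ broad rules. A *region* is a choice of one atom from every pair of observations mentioned in a broad rule. There are $2^{O(\sqrt M)}$ regions, and they partition the situations. Within a region, each broad rule applies everywhere or nowhere.

Fix a region $R$. If some broad rule applies there, choose one with a largest antecedent and let $a$ be its consequent. Otherwise choose the conclusion $a$ arbitrarily. The chosen rule challenges every broad rule that applies in $R$ and has another consequent. Hence every rule in force somewhere in $R$ belongs to one of two sets:

- $P$, the rules with consequent $a$;
- $V$, the rules with another consequent that are not broad.

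Divide $V$ into $q-1$ parts by consequent, and pad each part to $M$ vertices. Dummies are discarded after every random choice.

**The lottery.** Let $0\le L\le(q-1)M$ be an integer. Define $\gamma'$ and $\tau'$ from $L$ as above, and put $\lambda=\tau'/(1+\tau'-\gamma')\in(0,1]$. Draw $W_R$ as follows.

- With probability $\lambda$, choose a uniformly random $L$-subset $Q$ of the padded $V$, and put $W_R=P\cup Q$. Let $N(\phi)$ contain the challengers of $\phi$ in $Q$.
- With probability $1-\lambda$, let $W_R$ be the random $L$-orientable subset of the padded $V$ given by Lemma 13. Let $N(\phi)$ contain those challengers $\psi$ of $\phi$ for which the pair $\{\phi,\psi\}$ is assigned to $\phi$.

In both draws, for each $\phi\in W_R\cap V$, add all exceptions to $\phi$ to $N(\phi)$. These are challengers of $\phi$, and there are at most $h$ of them.

We claim that $W_R$ is $(L+h)$-separable. Name a colliding pair $\phi,\psi$ so that $\psi\in Q$ in the first draw, or so that the pair is assigned to $\phi$ in the second. In either case $\psi\in V$. If $\psi$ challenges $\phi$, then $\psi\in N(\phi)$. Otherwise $\phi$ is an exception to $\psi$, and $\phi\in N(\psi)$. This proves the claim.

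A rule of $P$ is chosen with probability $\lambda$. A rule of $V$ is chosen with probability at least
$$\lambda\gamma'+(1-\lambda)\tau'-1/M=\lambda-1/M.$$
The random expression $\bigcup_RR\wedge\mathcal G_{W_R}$ is admissible and has at most $k^{L+O(\sqrt M)}$ rules. Lemma 7 turns it into a $(\lambda-2/M)$-common ground of size at most $k^{L+O(\sqrt M)}$. Choose $L=\beta M-O(\sqrt M)$ to meet the size limit. Then $\lambda\to\tau/(1+\tau-\gamma)$.

**Auxiliary atoms for $q=2$.** Now $\tau'=1$, and all rules of $V$ have the same consequent $b$. For the second draw, use the expression $V$ itself. For the first, take $L=(t+1)\ell$ and split $Q$ into $Q_0,\dots,Q_t$, each with at most $\ell$ rules. For $\phi\in P$, let $N_i(\phi)$ be the set of its challengers in $Q_i$. Using the same auxiliary atoms $g_1,\dots,g_t$ in all regions, replace $\mathcal G_{W_R}$ by the following rules:

- for $\phi\in P$ and $1\le i\le t$, the rules of $\phi[N_i(\phi)]$ with their consequent changed to $g_i$;
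- for $\phi\in P$, the rules of $\phi[N_0(\phi)]$ with $g_1,\dots,g_t$ added to their antecedents;
- for $\psi\in Q$, the rules of $\psi[E_\psi]$, where $E_\psi$ is the set of exceptions to $\psi$.

This expression satisfies (R2). By (2), it derives the consequent of every rule of $P\cup Q$ that is in force.

Suppose it derives both $a$ and $b$ in some situation. Then some $\psi\in Q_i$ applies while none of its exceptions does. Since $a$ is derived, so are all of $g_1,\dots,g_t$. So, whether or not $i=0$, some $\phi\in P$ applies while no member of $N_i(\phi)$ does. Thus $\psi$ does not challenge $\phi$. This makes $\phi$ an exception to $\psi$ that applies, a contradiction. The expression is therefore robust.

It has at most $(t+1)mk^\ell+mk^h$ rules. After we combine the regions and apply Lemma 7, the size is at most $k^{\ell+O(\sqrt M)}$. Choose $\ell=\beta M/(t+1)-O(\sqrt M)$ to meet the size limit. Then $\lambda\to1/(2-\beta)$. ∎

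### Proof of Theorem 11

For the first statement, use $\mathcal G_W$ with $W=\mathcal U$.

For the second, put $L=L(\mathcal U)$, and suppose a relevant $\rho$-common ground has $s<\rho k^L$ rules. By (1), for each $\phi$, the probability that some rule blocking at least $L$ rules applies in $x_\phi(f)$ is at most $sk^{-L}<\rho$. So some rule $\phi'$ with consequent $\mathsf{con}(\phi)$ applies in some $x_\phi(f)$ and blocks fewer than $L$ rules. In particular $L\ge1$.

The only rule of $\mathcal U$ with that consequent which applies in $x_\phi(f)$ is $\phi$. Hence $\phi'$ arises from $\phi$. By relevance, its unbarred atoms are exactly $\mathsf{ant}(\phi)$, and it blocks only challengers of $\phi$.

If $\phi$ and $\psi$ collide, robustness forces one of $\mathsf{ant}(\phi')$ and $\mathsf{ant}(\psi')$ to contain some $p$ while the other contains $\overline p$. So $\phi'$ blocks $\psi$, or $\psi'$ blocks $\phi$. Taking $N(\phi)$ to be the rules blocked by $\phi'$ shows that $\mathcal U$ is $(L-1)$-separable, a contradiction. ∎

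### Proof of Proposition 12

Group the rules by consequent and antecedent size. Split each of the at most $q(k+1)$ groups into as few chunks of at most $\ell$ rules as possible. This gives $t\le m/\ell+q(k+1)$ chunks.

For each chunk $K$, introduce an atom $g_K$ with the rules $(\top\to g_K)[K]$. By (2), $g_K$ is derived exactly when no rule of $K$ applies. Weaken each $\phi\in\mathcal U$ by adding $g_K$ for every chunk $K$ whose rules oppose $\phi$ and have antecedents at least as large as $\mathsf{ant}(\phi)$. The total size is at most $tk^\ell+m$.

Suppose two opposing rules apply. One of them has an antecedent no larger than the other's, and its weakening requires an atom $g_K$ that is not derived. So the expression is robust.

If $\phi$ is in force, every opposing rule that applies has a strictly smaller antecedent. All atoms added to $\phi$ are then derived, and so is $\mathsf{con}(\phi)$. ∎
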